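# The Worst-Case Number of Rounds Needed to Construct the Limiting Constraint Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of the limiting constraint network, which Pan, Chen, Gong and Shao introduced to certify subspace consensus. For $n$ agents with states in $\mathbb R^d$, their analysis shows that the construction ends within $(d-1)\binom n2$ rounds. We prove that, over connected undirected networks with arbitrary nonzero positive semi-definite weights, the worst-case number of rounds is
$$(1+o(1))\Big\lfloor \frac{d-1}{2}\Big\rfloor\binom n2$$
as $n\to\infty$, uniformly in $d\ge3$. Their bound can thus be asymptotically halved for odd $d$, slightly more than halved for even $d$, and improved no further. For every fixed $d\geq3$, there are networks on which the iteration certifies no nonzero subspace for asymptotically this many rounds and eventually certifies full consensus. Finally, when $d$ is part of the input and the weights are written in binary, evaluating the spanning-tree criterion is NP-hard, even on networks that achieve consensus.

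**Index Terms.** Matrix-weighted networks, subspace consensus, limiting constraint network, constraint propagation, lower bounds.

## I. Introduction

Consensus is a basic mechanism of multi-agent coordination. On an undirected network with scalar weights, it is achieved exactly when the graph has a spanning tree [2]. In applications such as bearing-based formation control [3], however, agents are coupled through singular matrices. An edge then constrains only part of a state difference, and connectivity no longer suffices [4].

Graph-theoretic tests for such networks add null spaces along a path and intersect the sums over different paths [4], [5]. Pan, Chen, Gong and Shao [1] feed the result back into the edges and repeat. The fixed point is their *limiting constraint network*, and its spanning trees certify agreement on a subspace. They prove termination by observing that every round removes at least one dimension from some edge.

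However, this argument leaves the actual cost open. It allows $(d-1)\binom n2$ rounds, whereas the worked example in [1] takes two. Since each round updates all edges using all paths, one might expect few rounds to suffice.

Related questions have been studied for other processes. Ladkin and Maddux [6] proved a quadratic lower bound on the number of rounds of path consistency, and Berkholz [7] determined the order of the propagation depth of $k$-consistency. These results concern relations on finite domains and do not cover differences constrained to subspaces. Trinh and Ahn [5] give a different sufficient test for matrix-weighted networks, which stops after at most $n-1$ steps by design. We know of no earlier lower bound for the iteration of [1].

*Contribution Statement:* We determine the worst-case number of rounds for general positive semi-definite weights, including the leading constant, in every dimension $d\ge3$ (Theorem 3). The upper bound comes from an obstruction on triangles. The lower bound comes from a point–line configuration that makes almost all pairs of agents change, one pair per round, $\lfloor (d-1)/2\rfloor$ times each. We then show that stopping early can lose the entire certificate (Theorem 4), and that the criterion is NP-hard when the dimension is unbounded (Theorem 5).

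Two standard ideas are borrowed. Slowing a process with a chain that has no shortcuts is familiar from graph bootstrap percolation [8], [9]. Our counting argument adapts the inductive proof of Mantel's theorem and the averaging method of Katona, Nemetz and Simonovits [10].

§II fixes the notation and §III states the problem. §IV contains the results and their proofs, and §V concludes.

## II. Notation and Preliminaries

### A. Notations

We write $\underline n=\{1,\dots,n\}$ and denote standard basis vectors by $\varepsilon_j$. The null space and row space of a matrix $A$ are $\mathbf{null}(A)$ and $\mathbf{row}(A)$. Throughout,
$$r=\lfloor (d-1)/2\rfloor .$$

### B. Matrix-Weighted Networks

A network $\mathcal G=(\mathcal V,\mathcal E,A)$ is a connected simple undirected graph on $n$ nodes with a nonzero symmetric weight $A_e\succeq0$ of size $d\times d$ on each edge $e$. Every nonzero subspace is the row space of its orthogonal projector, so we may specify a network by its row spaces.

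A tree is a $\mathbb V$-*tree* if the row space of each of its edges contains the subspace $\mathbb V$. It is *positive* if this holds for $\mathbb V=\mathbb R^d$. A $\mathbb V$-*spanning tree* is a $\mathbb V$-tree containing all nodes. A *detour* of an edge $e$ is a simple path with at least two edges that joins the ends of $e$.

## III. Motivation and Problem Formulation

The agents follow the protocol
$$\dot x_i=\sum_{j:\,ij\in\mathcal E}A_{ij}(x_j-x_i).\tag{1}$$
Every trajectory converges. The steady states are exactly the configurations with $x_i-x_j\in\mathbf{null}(A_{ij})$ on all edges [4]. The network achieves *subspace consensus* on $\mathbb V$ if all differences $x_i-x_j$ are orthogonal to $\mathbb V$ in every steady state. The case $\mathbb V=\mathbb R^d$ is *consensus*.

The iteration of [1] starts from $T_e^{(0)}=\mathbf{null}(A_e)$. Round $t\ge1$ computes
$$T_e^{(t)}=T_e^{(t-1)}\cap\bigcap_{q\text{ detour of }e}\ \sum_{a\in q}T_a^{(t-1)}.\tag{2}$$
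For the row spaces $U_e^{(t)}=(T_e^{(t)})^\perp$, this reads
$$U_e^{(t)}=U_e^{(t-1)}+\sum_{q\text{ detour of }e}\ \bigcap_{a\in q}U_a^{(t-1)}.\tag{3}$$
We say that a path *carries* a vector if the row spaces of all its edges contain it. In each round, every edge *receives* the vectors carried by its detours. Let $\mathcal G^{(t)}$ denote the network with row spaces $U_e^{(t)}$.

**Lemma 1** ([1, Theorems 2 and 3]). *The iteration reaches a fixed point $(T^*_e)$ after at most*
$$\Phi_0=\sum_e\dim T_e^{(0)}\le (d-1)\binom n2$$
*rounds. Every steady state satisfies $x_i-x_j\in T^*_{ij}$ on all edges.*

The fixed point defines the limiting constraint network $\mathcal G^*$. By Lemma 1, a $\mathbb V$-spanning tree of $\mathcal G^*$, or of any $\mathcal G^{(t)}$, certifies subspace consensus on $\mathbb V$.

**Remark 1.** Lemma 1 and this certificate hold for all weights. The converse in [1] assumes that all null spaces are spanned by subsets of one independent set. In that case one round suffices: a basis vector is absent from $T_e^{(1)}$ exactly when the ends of $e$ are joined by a path of edges lacking it, and this closure operation is idempotent. We consider general weights.

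**Definition 1.** Let $\tau(\mathcal G)$ be the least $t$ such that $T_e^{(t)}=T_e^*$ for all $e$. Let $\tau(n,d)$ be its maximum over networks with $n$ nodes and dimension $d$.

**Example 1.** Take $y_0,\dots,y_{n-1}\in\mathbb R^3$ with no four coplanar. Join node $0$ to every node of the path $1,\dots,n-1$. Give each path edge $ij$, and also $ij=01$, the null space $\mathbf{span}\{y_i-y_j\}$. Give each other edge $0i$ a generic plane containing $y_i-y_0$ as its null space.

Since $y$ is a steady state, no line can shrink. The null spaces along a detour of $0i$ sum to $\mathbb R^3$ unless the detour consists of exactly two edges whose null spaces are lines. Hence round $t$ changes only the edge from $0$ to $t+1$, and $\tau(\mathcal G)=n-2$.

How much of a network can be made to change sequentially in this way, and how often can the same edges be reused?

## IV. Main Results

We begin with the upper bound. Let $\mathcal E_t$ be the set of edges that change in round $t$. The first lemma shows that two sides of a triangle share one budget for isolated changes.

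**Lemma 2.** *Let the edges $a,b,c$ form a triangle and let $t\ge2$. If $a\in\mathcal E_t$ and $b,c\notin\mathcal E_{t-1}\cup\mathcal E_t\cup\mathcal E_{t+1}$, then $\dim(T_a\cap T_b)$ decreases in round $t$.*

*Proof.* The spaces $T_b$ and $T_c$ are constant at times $t-2,\dots,t+1$. By (2),
$$T_a^{(t-1)}\subseteq T_b+T_c,\qquad T_c\subseteq T_a^{(t)}+T_b.$$
Thus $T_a^{(t-1)}+T_b=T_a^{(t)}+T_b$. Since $\dim T_a$ decreases and this sum is unchanged, the intersection loses dimension. ∎

**Lemma 3.** *Let a graph on $k$ nodes have integer edge weights $0\le w(e)\le 2r$. Suppose that $w(a)+w(b)\le2r+1$ for any two sides $a,b$ of a triangle. Then $\sum_e w(e)\le rk^2/2$.*

*Proof.* We use induction on $k$, the edgeless case being trivial. Give non-edges weight zero, and choose an edge $ij$ of maximum weight.

In a triangle containing $ij$, the other two sides have weight at most $r$. This follows from maximality if $w(ij)\le r$, and from the hypothesis otherwise. Hence $w(iu)+w(ju)\le2r$ for every common neighbor $u$ of $i$ and $j$. For any other node $u\neq i,j$, the same inequality holds because one term vanishes. Deleting $i$ and $j$ gives
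$$\sum_e w(e)\le \frac{r(k-2)^2}{2}+2r(k-2)+2r=\frac{rk^2}{2}.\qquad∎$$

**Theorem 1.** *For all $d\ge2$,*
$$\tau(n,d)\le r\binom n2+O(dn^{5/3}),$$
*where the implied constant is absolute.*

*Proof.* By Lemma 1 we may assume that $n$ is large. Put $k=\lceil n^{1/3}\rceil$. Call a round $t$ with $2\le t\le\tau(\mathcal G)$ *regular* if $|\mathcal E_{t-1}|+|\mathcal E_t|+|\mathcal E_{t+1}|\le k$ and no edge becomes positive definite in round $t$.

Since $\sum_t|\mathcal E_t|\le\Phi_0$, the first condition fails in at most $3\Phi_0/k$ rounds. If an edge becomes positive definite in round $t\geq 2$, its ends were not joined by a positive definite path at time $t-2$. The number of components of the graph of positive definite edges therefore drops in round $t-1$ or $t$, so the second condition fails in at most $2n$ rounds. Thus all but $O(dn^{5/3})$ rounds are regular.

For each regular round $t$, choose an edge $a_t\in\mathcal E_t$. Let $S$ be a uniformly random set of $k$ nodes. Say that $t$ is *counted* if $a_t$ lies inside $S$ and no other edge of $\mathcal E_{t-1}\cup\mathcal E_t\cup\mathcal E_{t+1}$ that shares a node with $a_t$ lies inside $S$. By the union bound, this has probability at least
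$$\frac{k(k-1)}{n(n-1)}\Big(1-\frac{k^2}{n}\Big).$$

For an edge $e$ inside $S$, let $w(e)$ be the number of counted rounds with $a_t=e$. Each such round lowers $\dim T_e$ and leaves it positive, so $w(e)\le d-2\le2r$. For two sides $a,b$ of a triangle inside $S$, Lemma 2 gives
$$w(a)+w(b)\le\dim\big(T_a^{(0)}\cap T_b^{(0)}\big)\le d-1\le2r+1.$$
By Lemma 3, at most $rk^2/2$ rounds are counted. Taking expectations, the number of regular rounds is at most
$$r\binom n2\frac{k}{k-1}\Big(1-\frac{k^2}n\Big)^{-1}=r\binom n2+O(dn^{5/3}).\qquad∎$$

For the lower bound, we prescribe a schedule of changes and arrange that no detour can anticipate it.

**Definition 2.** A *relay of length $\ell$ in $\mathbb R^d$* consists of a connected simple graph with nonzero subspaces $B_e\subseteq\mathbb R^d$ on its edges, together with

- edges $e_0,\dots,e_\ell$, with repetitions allowed;
- nonzero *scheduled vectors* $h_0,\dots,h_{\ell+1}$;
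- cycles $Z_1,\dots,Z_\ell$, where $Z_t$ contains the two distinct edges $e_{t-1}$ and $e_t$.

For $-1\le t\le\ell$, put $B_e^t=B_e+\mathbf{span}\{h_{t'}:0\le t'\le t,\ e_{t'}=e\}$. Call $\bar B_e=B_e^\ell$ the *final space* of $e$. We require:

- **(R1)** For $0\le t\le\ell$, both $h_t$ and $h_{t+1}$ lie in $B^t_{e_t}\setminus B^{t-1}_{e_t}$.
- **(R2)** Every edge $e$ of $Z_t$ other than $e_{t-1}$ and $e_t$ has $h_t\in B_e$.
- **(R3)** If $q$ is a detour of $e$ and $h\in\bigcap_{a\in q}\bar B_a$ is not in $B_e$, then $q\cup\{e\}=Z_t$ and $h\in\mathbf{span}\{h_t\}$ for some $t$.
- **(R4)** The edges $e_0$ and $e_\ell$ are disjoint. Moreover, $h_0\in\bar B_e$ only for $e=e_0$, and $h_{\ell+1}\in\bar B_e$ only for $e=e_\ell$.

**Lemma 4.** *The network with row spaces $B_e^0$ satisfies $U_e^{(t)}=B_e^t$ for $0\le t\le\ell$. In particular, it takes at least $\ell$ rounds.*

*Proof.* Assume the claim at time $t-1$. By (R3), a detour can deliver a new vector only if it lies in some $Z_{t'}$ and the vector is a multiple of $h_{t'}$. Now apply (R1) and (R2). If $t'<t$, all edges of $Z_{t'}$ already contain $h_{t'}$. If $t'>t$, two of them lack it, so no detour in $Z_{t'}$ carries it. If $t'=t$, only $e_t$ lacks it, and $e_t$ receives it. ∎

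We now construct long relays. Almost all edges start with the same row space $\mathbf{span}\{f\}$. Each of $r$ stages uses two further coordinates and gives every such edge one more vector. Few auxiliary edges are needed, because one line can pass through many scheduled points.

Fix $d\ge3$ and integers $P,R\ge2$, and put $K=R^2$ and $M=R^5$. Choose independent vectors $f,\phi_1,\psi_1,\dots,\phi_r,\psi_r\in\mathbb R^d$. In *stage* $s\in\underline r$, identify the point $(x,y)\in\mathbb R^2$ with
$$\langle x,y\rangle_s=\phi_s+x\psi_s+yf.$$
Identify a line of this plane with the two-dimensional subspace of $\Pi_s=\mathbf{span}\{f,\phi_s,\psi_s\}$ that it spans. A vertical line contains $f$. A line of slope $\mu$ consists of the multiples of its points and of $\psi_s+\mu f$, and it does not contain $f$.

*Core.* Take $P$ ordered parts, each an array of nodes with $R^4$ rows and $K$ columns. Join any two nodes in different parts by an edge with $B_e=\mathbf{span}\{f\}$. For parts $I<J$, the $K$ edges from one node of $J$ to one row of $I$ form a *star*, whose center is its *hub*. The stars partition the core edges.

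*Modules and runs.* There is one *module* for each stage $s$ and each pair of parts $I<J$. A module has its own real labels of four kinds: $R^3$ labels $\alpha$, $R^4$ labels $\beta$, $R^3$ labels $\gamma$, and labels $\kappa_1,\dots,\kappa_{K-1}$. The labels of all modules together are linearly independent over $\mathbb Q$.

Within a module, index the rows of $I$ by $\beta$ and the nodes of $J$ by $(\alpha,\gamma)$. Let $i(k,\beta)$ be the node of $I$ in column $k$ and row $\beta$. A *run* of the module is a triple $\rho=(\alpha,\beta,\gamma)$. It is associated with the star having hub $(\alpha,\gamma)$ and row $\beta$, and with the vertical line
$$x=\alpha+\beta+\gamma\tag{4}$$
of stage $s$. Each star has exactly one run in each stage. All nodes added below are private to their module, and all lines belong to its stage.

*Bridges.* For $1\le k<K$ and all labels, add nodes $c(k,\gamma)$ and $c'(k,\alpha)$ and the following edges, where $B_e$ is the indicated line:
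$$\begin{array}{ll}
\{i(k,\beta),\,c(k,\gamma)\}: & y+x=\kappa_k+\beta+2\gamma,\\
\{c(k,\gamma),\,c'(k,\alpha)\}: & y=\kappa_k+\gamma-\alpha,\\
\{c'(k,\alpha),\,i(k+1,\beta)\}: & y-x=\kappa_k-\beta-2\alpha.
\end{array}\tag{5}$$
The four lines in (4) and (5) pass through the point
$$h_{\rho,k}=\langle\alpha+\beta+\gamma,\ \kappa_k+\gamma-\alpha\rangle_s.$$

*Ports.* Add nodes $u_p^-,v_p^-,u_p^+,v_p^+$ for $0\le p<M$. Join every $u_p^-$ to all of column $1$ of $I$, and every $u_p^+$ to all of column $K$. Each of these *port edges* gets its own nonvertical line, chosen in Lemma 5.

*Gates and pins.* Number the $M^2$ runs of the module from $0$, so that runs with the same hub are consecutive. Let run $\rho$ have number $pM+p'$, where $0\le p,p'<M$. Let $h_\rho^-$ and $h_\rho^+$ be the points where its vertical line meets the lines of the port edges $\{u_p^-,i(1,\beta)\}$ and $\{u_p^+,i(K,\beta)\}$, respectively.

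For each sign, add a *gate* $g_\rho^\pm=\{u_p^\pm,v_{p'}^\pm\}$. Add also a *pin* from $v_{p'}^\pm$ to the hub, with space $\mathbf{span}\{h_\rho^\pm\}$. No pin is added twice, since a hub has only $R^4\le M$ runs in the module.

*Links.* List all runs, module by module and in the order just fixed, as $\rho=1,\dots,Q$. For vectors $z_0,\dots,z_Q$ chosen in Lemma 5, put
$$B_{g_\rho^-}=\mathbf{span}\{z_{\rho-1}-h_\rho^-\},\qquad B_{g_\rho^+}=\mathbf{span}\{h_\rho^+-z_\rho\}.$$
For $\rho<Q$, add two *links* with space $\mathbf{span}\{z_\rho\}$. They join the $u$-end of each of the gates $g_\rho^+$ and $g_{\rho+1}^-$ to the $v$-end of the other. No link is added twice, because within a module the indices of a link's ends determine $p$ and $p'$.

*Schedule.* Process the runs in order. Run $\rho$ contributes the following $K+2$ steps, with its star edges ordered by column.

| $e_t$ | $h_t$ | Edges of $Z_t$ besides $e_{t-1},e_t$ |
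|---|---|---|
| $g_\rho^-$ | $z_{\rho-1}$ | the two links of $z_{\rho-1}$ (no cycle if $\rho=1$) |
| star edge $1$ | $h_\rho^-$ | the port edge and pin of $h_\rho^-$ |
| star edge $k+1$, for $1\le k<K$ | $h_{\rho,k}$ | the three edges in (5) |
| $g_\rho^+$ | $h_\rho^+$ | the port edge and pin of $h_\rho^+$ |

Thus $\ell=Q(K+2)-1$. Set $h_{\ell+1}=z_Q$.

A *cell* is a star, a single bridge edge, a single port edge, or a single gate. All edges of a cell have the same final space. For a star this is the sum of its $r$ vertical lines, which has dimension $r+1<d$. For the other cells it has dimension two. We say that a vector lies in a cell if it lies in this space.

**Lemma 5.** *The port lines and the vectors $z_\rho$ can be chosen so that the following hold.*

1. *The scheduled vectors, $f$, and the vectors $\psi_s+\mu f$ with $\mu\in\{-1,0,1\}$ are pairwise nonparallel.*
2. *For $1\le t\le\ell$, the vector $h_t$ lies only in cells containing an edge of $Z_t$. The vectors $z_0$ and $z_Q$ lie only in $g_1^-$ and $g_Q^+$, respectively.*
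3. *The vector $f$ lies only in stars, and two stars share only its multiples. For $\mu\in\{-1,0,1\}$, the vector $\psi_s+\mu f$ lies only in bridge edges of stage $s$ and slope $\mu$.*
4. *A vector that is not a multiple of a vector listed in 1) lies in at most two cells.*

*Proof.* Consider first the stars and bridges. Distinct stars have different vertical lines in every stage, so their spaces meet in $\mathbf{span}\{f\}$. The space of a star meets $\Pi_s$ in its vertical line of stage $s$. Nonvertical lines of different stages meet only in $\{0\}$. It therefore suffices to examine the lines of one stage.

These lines are distinct and have four directions. Write $E_0$ for the right-hand side of a line (4), and $E_1,E_2,E_3$ for those of lines of the three types in (5), each with its own labels. If three lines of different directions are concurrent, then one of the relations
$$E_1=E_2+E_0,\qquad E_3=E_2-E_0,\qquad E_1-E_3=2E_0,\qquad E_1+E_3=2E_2$$
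holds. By independence over $\mathbb Q$, the relation splits into one equation for each kind of label. Each equation has the form $\lambda=\lambda'$ or $\lambda+\lambda'=2\lambda''$, which forces its labels to coincide. Hence the common point is some $h_{\rho,k}$. These points are distinct, and each lies on exactly its four prescribed lines.

Next choose the port lines one at a time. Give each a new slope, and let it avoid all crossing points of earlier lines in its stage. This creates no further triple points. Each $h_\rho^\pm$ lies on exactly its two prescribed lines.

Finally, choose $z_0,\dots,z_Q$ in order, maintaining that any two cells meet in dimension at most one. Before choosing $z_\rho$, let $\mathcal X$ contain one representative of each direction that lies in two existing cells, or that is listed in 1) and already defined. This set is finite. Choose $z_\rho$ outside all existing cells and outside the span of any two members of $\mathcal X$. This is possible because these are finitely many proper subspaces.

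Each new gate has final space $\mathbf{span}\{h,z_\rho\}$ for some $h\in\mathcal X$. It contains no other member of $\mathcal X$, and it meets every earlier cell in dimension at most one. If there are two new gates, they meet in $\mathbf{span}\{z_\rho\}$, which lies in no earlier cell. All four assertions are therefore preserved. ∎

**Theorem 2.** *Fix $d\ge3$ and $\epsilon>0$. For all sufficiently large $n$, there is a relay in $\mathbb R^d$ with $n$ nodes and length at least $(1-\epsilon)r\binom n2$.*

*Proof.* We check the construction above. Condition (R2) holds by design, and (R4) follows from Lemma 5.

For (R1), a gate $e_t$ starts with $\mathbf{span}\{h_t-h_{t+1}\}$, where $h_t$ and $h_{t+1}$ are independent. The space of a core edge meets $\Pi_s$ in $\mathbf{span}\{f\}$ before its step in stage $s$. Afterwards it meets $\Pi_s$ in the vertical line through $h_t$ and $h_{t+1}$. So (R1) holds in both cases.

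For (R3), we use two properties of the graph.

- **(a)** The core neighbors of a $c$-, $c'$- or $u$-node lie in one column of its part $I$. Such a node is thus adjacent to at most one node of any star. The core neighbors of a $v$-node lie in its part $J$.
- **(b)** After the links are deleted, no triangle contains a non-core node.

Property (a) is immediate. For (b), the neighbors of $c(k,\gamma)$ are column $k$ of $I$ and nodes $c'(k,\cdot)$, which attach to column $k+1$. The case of $c'$ is symmetric. The neighbors of a $u$-node are a column of $I$ and $v$-nodes, which attach to $J$. The neighbors of a $v$-node are nodes of $J$ and $u$-nodes, which attach to $I$. In each case the neighbors are pairwise nonadjacent.

Let $q$ be a detour of $e$, and let $0\ne h\in\bigcap_{a\in q}\bar B_a$. Lemma 5 leaves four cases.

**Case 1:** $h$ is parallel to $f$. Then $q$ lies in the core, so $e$ is a core edge and $h\in B_e$.

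**Case 2:** $h$ is parallel to $\psi_s+\mu f$ with $\mu\in\{-1,0,1\}$. Then $q$ consists of bridge edges of one stage and one type. By (5), every connected component formed by these edges is an induced complete bipartite subgraph. Hence $e$ has the same stage and type, and $h\in B_e$.

**Case 3:** $h$ is parallel to a scheduled vector $h_t$. By (R4), we have $1\le t\le\ell$. The edges whose final space contains $h_t$ are those of $Z_t$, together with the remaining edges of its star if $Z_t$ has core edges. This subgraph is induced. For a cycle with core edges, this follows from (a). For a cycle with links, a chord would join two $u$-nodes or two $v$-nodes, and there are no such edges. The only cycle of the subgraph is $Z_t$, so $q\cup\{e\}=Z_t$.

**Case 4:** $h$ is none of these. Then $q$ contains no pin or link. It lies in at most two cells, of which at most one is a star. We show that this is impossible.

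- If $q$ lies in one star, its ends lie in the same part and are nonadjacent.
- If $q$ uses a star and one other edge, it starts at a $c$-, $c'$- or $u$-node, enters the star, and ends at a second node of the star. Its ends are nonadjacent by (a).
- Otherwise $q$ consists of two non-core cell edges, and (b) forces $e$ to be a link. But every cell edge at the $v$-end of a link leads to a $u$-node, and no $u$-node is adjacent to the link's $u$-end.

This proves (R3).

The relay has at most $PR^6+6r\binom P2R^5$ nodes, and its length is at least $QK=r\binom P2R^{12}$. Fix $P>2/\epsilon$ and take the largest $R$ for which it has at most $n$ nodes. Then $PR^6=(1-o(1))n$, so
$$\ell\ge\Big(1-\frac1P-o(1)\Big)r\binom n2.$$
To reach exactly $n$ nodes, add pendant edges with space $\mathbf{span}\{f\}$. They lie on no cycle and do not affect (R1)–(R4). ∎

To handle dimensions that grow with $n$, we send the iteration around one relay several times.

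**Lemma 6.** *If there is a relay of length $\ell$ with $n$ nodes in $\mathbb R^{d_0}$, then $\tau(n+2,d)\ge\lfloor d/d_0\rfloor\ell$ for all $d\ge d_0$.*

*Proof.* Put $m=\lfloor d/d_0\rfloor$ and regard $\mathbb R^{d_0}\otimes\mathbb R^m$ as a subspace of $\mathbb R^d$. Give each edge of the relay the row space $B_e\otimes\mathbb R^m$. Add an edge $g$ on two new nodes, with row space spanned by
$$h_0\otimes\varepsilon_1\qquad\text{and}\qquad h_{\ell+1}\otimes\varepsilon_j-h_0\otimes\varepsilon_{j+1}\quad(1\le j<m).$$
Match the ends of $g$ to those of $e_0$ by two edges with row space $h_0\otimes\mathbb R^m$. Match them to those of $e_\ell$ by two edges with row space $h_{\ell+1}\otimes\mathbb R^m$. This creates induced four-cycles $Z_0$ and $Z_{\ell+1}$. Put $e_{-1}=e_{\ell+1}=g$.

We claim that the iteration makes $m$ laps. In lap $j$, the edges $e_0,\dots,e_{\ell+1}$ receive $h_0\otimes\varepsilon_j,\dots,h_{\ell+1}\otimes\varepsilon_j$, one per round, and nothing else changes.

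Assume that this has held so far. Intersections commute with tensoring by $\mathbb R^m$, so new vectors can arise only on a cycle $Z_t$ and only in $h_t\otimes\mathbb R^m$. For old cycles this follows from (R3). For cycles through a new node it follows from (R4), because the detour then contains a matching edge.

Let $Y_j=\mathbf{span}\{\varepsilon_i:i\le\min(j,m)\}$. Suppose that step $t$, with $0\le t\le\ell$, has been performed $j$ times. By (R1), the row space of $e_t$ meets $h_t\otimes\mathbb R^m$ in $h_t\otimes Y_j$, and it meets $h_{t+1}\otimes\mathbb R^m$ in $h_{t+1}\otimes Y_j$. After $j$ complete laps, the corresponding intersections for $g$ are $h_{\ell+1}\otimes Y_j$ and $h_0\otimes Y_{j+1}$.

Thus $e_{t-1}$ and $e_t$ have the same intersection with $h_t\otimes\mathbb R^m$, except when step $t$ is due. In that case they differ by exactly the claimed vector. All other edges of $Z_t$ contain $h_t\otimes\mathbb R^m$, so the claim follows by induction. ∎

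**Theorem 3.** *As $n\to\infty$, uniformly over all $d\ge3$,*
$$\tau(n,d)=(1+o(1))\Big\lfloor\frac{d-1}2\Big\rfloor\binom n2.$$

*Proof.* Since $d\le4r$, Theorem 1 gives the upper bound uniformly. For the lower bound, fix $0<\epsilon<1$ and an odd integer $d_0\ge\max(3,1/\epsilon)$. Theorem 2 and Lemma 4 cover the finitely many dimensions $3\le d\le d_0/\epsilon$.

For larger $d$, apply Theorem 2 in dimension $d_0$ with $n-2$ nodes, and then Lemma 6. For all $n$ beyond a threshold depending only on $\epsilon$ and $d_0$,
$$\tau(n,d)\ge(1-\epsilon)\Big\lfloor\frac d{d_0}\Big\rfloor\frac{d_0-1}2\binom n2\ge(1-\epsilon)^3\,\frac d2\binom n2.\qquad∎$$

One might hope that the certified subspace settles long before the individual edges do. To rule this out, we turn a local change into a global one.

**Lemma 7.** *Let $d\ge2$ and $t\geq 0$. Form $\hat{\mathcal G}$ from $\mathcal G$ by adding $d$ nodes and joining each to every old node. Give each new edge $e$ the row space $\mathbf{span}\{\xi_e\}$. Suppose that any $d$ of the vectors $\xi_e$ are independent, and that none lies in a row space of $\mathcal G^{(t)}$. Then:*

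1. *$\hat{\mathcal G}^{(t)}$ has no $\mathbb V$-spanning tree with $\mathbb V\ne\{0\}$.*
2. *If $\mathcal G^*$ has a positive tree on $d$ nodes, then $\hat{\mathcal G}^*$ has a positive spanning tree.*
3. *If some $d$ nodes agree in every steady state of $\mathcal G$, then $\hat{\mathcal G}$ achieves consensus.*

*Proof.* 1) By induction, no detour containing a new edge carries a nonzero vector during the first $t$ rounds. The old edges thus evolve as in $\mathcal G$, and the new edges do not change. Every spanning tree contains two new edges, whose row spaces meet in $\{0\}$.

2) Adding edges only enlarges the spaces in (3), so the tree is also positive in $\hat{\mathcal G}^*$. Suppose that a node outside a positive tree has $d$ new edges into it. Each of these edges receives the vectors of the others through the tree and becomes positive definite. Apply this first to the new nodes and then to the remaining old nodes.

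3) In a steady state, the difference between a new node and the common value of the $d$ given nodes is orthogonal to $d$ independent vectors, so it is zero. The same argument, starting from the new nodes, then applies to every old node. ∎

**Theorem 4.** *Fix $d\ge3$ and $\epsilon>0$. For all sufficiently large $n$, there is a network on $n$ nodes such that $\mathcal G^*$ has a positive spanning tree, while for every $t\le(1-\epsilon)r\binom n2$ the network $\mathcal G^{(t)}$ has no $\mathbb V$-spanning tree with $\mathbb V\ne\{0\}$.*

*Proof.* By Theorem 2, there is a relay with $n-2d$ nodes and length $\ell\ge(1-\epsilon)r\binom n2$. Take the network of Lemma 4, and write $e_\ell=uv$ and $z=h_{\ell+1}$. Add nodes $o_1,\dots,o_d$. Add the edges $uo_1$ and $vo_j$, for $j\ge2$, with row space $\mathbf{span}\{z\}$. Add the edges $o_1o_j$, for $j\ge2$, with row space $z^\perp$.

Before time $\ell$, no edge of the relay contains $z$. Consider a path with at least two edges that uses an added edge and carries a nonzero vector. It must be $o_j,v,o_{j'}$ or $o_j,o_1,o_{j'}$ with $j,j'\ge2$, so its ends are nonadjacent. The first $\ell$ rounds therefore proceed as in Lemma 4, and the added edges do not change.

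At time $\ell$ all row spaces are still proper, by (R4). In round $\ell+1$, each edge $o_1o_j$ receives $z$ along $o_1,u,v,o_j$. This creates a positive tree on $d$ nodes. Apply Lemma 7 with $t=\ell$ and generic vectors $\xi_e$. Since row spaces only grow, its first conclusion also holds at all earlier times. ∎

Theorems 3 and 4 concern the iteration (2). The last result applies to any method of evaluating the criterion.

**Theorem 5.** *Let $d$ be part of the input, and let the weights be integer matrices written in binary. Even for networks that achieve consensus, it is NP-hard to distinguish between the following cases:*

1. *$\mathcal G^*$ has a positive spanning tree;*
2. *$\mathcal G^*$ has no $\mathbb V$-spanning tree with $\mathbb V\ne\{0\}$.*

*Proof.* We reduce from PARTITION, which is NP-complete [11]. Given positive integers $a_1,\dots,a_k$ with $k\ge2$, it asks whether $\sum_j\sigma_ja_j=0$ for some $\sigma\in\{\pm1\}^k$. Put $d=k+1$ and $a=(a_1,\dots,a_k,0)$.

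We specify each edge by a vector $\nu$ spanning its null space, and give it the weight $\|\nu\|^2I-\nu\nu^\top$. Take nodes $s_0,\dots,s_k$ and $o_1,\dots,o_k$. For each $j\in\underline k$:

- for each sign $\sigma_j$, join $s_{j-1}$ to $s_j$ by a path of two edges through a new node, both with $\nu=\varepsilon_j-\sigma_j\varepsilon_d$;
- join $o_j$ to $s_0$ with $\nu=\varepsilon_d$, and to $s_k$ with $\nu=a$.

Call this network $\mathcal G$. In a steady state, the two paths from $s_{j-1}$ to $s_j$ force these nodes to agree. Each $o_j$ then agrees with them as well, because $a$ and $\varepsilon_d$ are independent.

Suppose that $\sigma$ solves PARTITION. The vector $(\sigma,1)$ is orthogonal to $a$ and to all $\varepsilon_j-\sigma_j\varepsilon_d$, but not to $\varepsilon_d$. Every edge $s_0o_j$ receives it in the first round. These edges then form a positive tree on $d$ nodes.

Suppose that there is no solution. On a cycle of length four, each null vector occurs twice. Every other cycle has, for some $\sigma$, each $\varepsilon_j-\sigma_j\varepsilon_d$ twice and each of $a$ and $\varepsilon_d$ once. In the identity
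$$a-\sum_ja_j(\varepsilon_j-\sigma_j\varepsilon_d)=\Big(\sum_j\sigma_ja_j\Big)\varepsilon_d,$$
the coefficient on the right is nonzero. So on every cycle, each edge's null vector lies in the span of the others. By (2), no edge ever changes.

Now apply Lemma 7 with the vectors $\xi=(1,\lambda,\dots,\lambda^{d-1})$, for $\lambda=2,3,\dots$, and the weights $\xi\xi^\top$. Any $d$ of these vectors are independent. None is orthogonal to any $\nu$ above, so none lies in a row space of $\mathcal G$. The network $\hat{\mathcal G}$ is computable in polynomial time and achieves consensus. If PARTITION has a solution, then $\hat{\mathcal G}$ is in case 1). Otherwise the hypothesis of Lemma 7 holds for every $t$, and $\hat{\mathcal G}$ is in case 2). ∎

**Remark 2.** Consensus itself is decidable in polynomial time, by checking whether the matrix-valued Laplacian has rank $d(n-1)$ [4]. Unless $\mathrm P=\mathrm{NP}$, the spanning-tree criterion for general weights is thus harder to evaluate than the property it certifies.

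## V. Concluding Remarks

For general positive semi-definite weights and $d\ge3$, the limiting constraint network takes $(1+o(1))\lfloor(d-1)/2\rfloor\binom n2$ rounds in the worst case. Triangles rule out about half of the rounds allowed by the dimension count of [1], and asymptotically all the remaining rounds can occur. In each fixed dimension $d\geq 3$, they can occur before any nonzero subspace is certified. The second-order term of $\tau(n,d)$ and the bit complexity of the criterion in fixed dimension are not determined here.
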